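# The Maximum Pole of the Aoyagi–Watanabe Zeta Function with Many Hidden Units or Many Inputs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Aoyagi and Watanabe attached a zeta function, built from weighted power sums with step $p$, to three layered models with $N$ inputs, $H$ hidden units and $M$ outputs. They found its maximum pole for $H=2$. We treat a general $H$ when the true function is zero. For $p\ge2$ we determine the maximum pole and its order whenever $H>4M$ or $N\ge3M$. For $p=1$ we determine the maximum pole whenever $H\ge M(M+1)(M+2)$ or $N\ge M(M+2)$. Thus, for each $M$, only finitely many pairs $(N,H)$ are left out. The order, which is at most $2$ for two hidden units, can be $N+2$.

**KEY WORDS**

Zeta function, learning coefficient, generalization error, three layered model, oscillatory integral.

## 1 Introduction

Layered learning models have singular Fisher information, so their Bayesian generalization error is not determined by the number of parameters. Let $K(w)$ be the Kullback function of such a model and $\psi(w)$ a prior density. If $-\lambda$ is the maximum pole of $\int K(w)^z\psi(w)\,dw$ and $\theta$ is its order, then the stochastic complexity of $n$ samples is $\lambda\log n-(\theta-1)\log\log n+O(1)$, and the main term of the generalization error is $\lambda/n$ [2, 3].

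Put $d_l=1+lp$. For the zero true function, the zeta function of Aoyagi and Watanabe [1, formula (2)] is $\int K^z\,dA\,dB$, where

$$K(A,B)=\sum_{l=0}^{H-1}\sum_{k=1}^M\sum_{j=1}^N\Big(\sum_{i=1}^H a_{ki}b_{ij}^{d_l}\Big)^2.\tag{1}$$

Main Theorem 1 of [1] gives $\lambda$ and $\theta$ for $H=2$, both for free $A$ and under the constraint $\sum_i a_{ki}=1$. The extension to other $H$ is posed there as a problem.

The case $N=1$ was solved by Aoyagi [4]. Keeping only $l=0$ gives reduced rank regression, which was solved in [5]. Later work concerns Vandermonde matrix type singularities, in which mixed monomials in $b_{i1},\dots,b_{iN}$ are added to (1). For those, exact values for small $H$ are in [6], and upper bounds are in [6, 7, 8]. For $N\ge2$ that function differs from (1).

In this paper we compute $\lambda$ for (1), for each $M$ and all but finitely many $(N,H)$. When $p\ge2$ we also compute $\theta$. The answer has the form of the counting rule in Kurumadani's upper bound [7], but the numbers that enter the count are different.

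We estimate volumes instead of constructing blow-ups. The counting of polynomials that are almost constant on an interval follows the treatment of Tarry's problem by Arkhipov, Chubarikov and Karatsuba [9]. We combine it with a determinant inequality of Gressman [10].

## 2 Poles and volumes

The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $M,N,H,p$ and on fixed auxiliary parameters. We write $|S|$ for Lebesgue measure, $t_+=\max(t,0)$, and $\mathcal L=\log_2(1/\varepsilon)$ for small $\varepsilon>0$. A dyadic number is an integer power of $2$.

Let $a_i\in\mathbb R^M$ be the columns of $A$ and $b_i\in\mathbb R^N$ the rows of $B$. Set

$$Z_H(\varepsilon)=\big|\{(A,B):|a_i|\le1,\ |b_{ij}|\le1,\ K\le\varepsilon^2\}\big|.$$

By resolution of singularities [3, Chapter 7], the pair $(\lambda,\theta)$ is characterized by

$$Z_H(\varepsilon)\asymp\varepsilon^{2\lambda}\mathcal L^{\theta-1}.\tag{2}$$

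The sums in (1) are homogeneous in $A$ and in $B$, so every ball about the origin gives the same pair.

Each $b_{ij}^p$ is a root of $\prod_{i'}(X-b_{i'j}^p)$. Hence the sums with $l\ge H$ are polynomial combinations of those with $l<H$. We may therefore let $l$ run from $0$ to a fixed $L\ge H+M$, and we do so from now on.

Let $f_{jl}$ be independent standard Gaussian vectors in $\mathbb R^M$, and put

$$\eta_{j,a}(v)=\varepsilon^{-1}\sum_{l=0}^L\langle a,f_{jl}\rangle v^{d_l},\qquad w(a)=\prod_{j=1}^N\Big|\int_{-1}^1e^{\sqrt{-1}\,\eta_{j,a}(v)}dv\Big|.$$

Then

$$e^{-K/2\varepsilon^2}=E\exp\Big(\sqrt{-1}\sum_{i,j}\eta_{j,a_i}(b_{ij})\Big).\tag{3}$$

**Lemma 1.** *We have $Z_H\lesssim E\big(\int_{|a|\le1}w(a)\,da\big)^H$. Moreover $Z_H\lesssim Z_{H'}^{H/H'}$ for $H\le H'$.*

*Proof.* The first claim follows by integrating (3).

For the second, use the same $L$ for $H$ and $H'$. Integrate (3) over $|b_{ij}|\le1$ and against the standard Gaussian density in $A$. Since $K$ is a quadratic form in $A$, the left side is comparable to $Z_H$. The right side is the $H$-th moment of the positive random variable

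$$\int_{[-1,1]^N}\exp\Big(-\Big|\sum_{j,l}f_{jl}v_j^{d_l}\Big|^2/2\varepsilon^2\Big)dv.$$

Hölder's inequality finishes the proof. ∎

We use three published results.

**Theorem A** ([9, Chapter 1]). *For a real polynomial $\eta$ of degree at most $D$,*

$$\Big|\int_{-1}^1e^{\sqrt{-1}\,\eta(v)}dv\Big|\le C_D\Big(\min_{|v|\le1}\sum_{m=1}^D|\eta^{(m)}(v)|^{1/m}\Big)^{-1}.$$

Thus there are a dyadic $\omega\le1$ and a point $v\in[-1,1]$ such that the integral is $O(\omega)$ and $|\eta^{(m)}(v)|\le C\omega^{-m}$ for all $m\ge1$. When the latter bounds hold, we call $\eta$ *$\omega$-flat at $v$*. Moving $v$ by $O(\omega)$ only changes $C$. We fix a large $C$ in this definition.

**Theorem B** ([10]). *For measurable $S\subset\mathbb R^M$, the set of $(a_1,\dots,a_M)\in S^M$ with $|\det(a_1,\dots,a_M)|<\delta$ has measure at most $C\delta|S|^{M-1}$.*

Taking $\delta=|S|/2C$ gives, for $H\ge M$,

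$$|S|^H\lesssim\int_{S^M}|\det(a_1,\dots,a_M)|^{H-M}da_1\cdots da_M.\tag{4}$$

**Theorem C** (Hoffman [11]). *If a convex piecewise linear function $\Phi$ on an orthant attains its minimum exactly on a set $P$, then $\Phi\ge\min\Phi+c\operatorname{dist}(\cdot,P)$.*

## 3 Main Results

Define

$$m_k=H+M+1-2k\quad(1\le k\le\min(M,H)),\qquad n_l=\sum_k\min\{N,(m_k-lN)_+\}.$$

Then $\sum_ln_l=\sum_km_k=MH$. Put

$$T_l=\sum_{q=0}^ln_qd_q,\qquad T_{-1}=0,\qquad T=\sum_{q\ge0}n_qd_q.$$

If $T<NH$, set $\Lambda=MH$. Otherwise let $r$ be the least integer with $T_r\ge NH$, and set

$$\Lambda=n_0+\dots+n_{r-1}+\frac{NH-T_{r-1}}{d_r}.$$

In the language of [7], $\Lambda$ is the largest quantity that a budget $NH$ buys when $n_l$ items are offered at price $d_l$. Finally, let $\mu(q)$ be the number of $k$ with $m_k\in\{N,2N,\dots,qN\}$.

**Main Theorem 1.** *Let $p\ge2$, and assume that $H>4M$ or $N\ge3M$.*

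*(a) The maximum pole $-\lambda$ of $\int K^z\,dA\,dB$ over a ball about the origin is given by $\lambda=\Lambda/2$. Its order is as follows.*

*(i) If $T<NH$, then $\theta=1$.*

*(ii) If $T_r>NH$, then $\theta=1+\mu(r)$.*

*(iii) If $T_r=NH$ and some $m_k<(r+1)N$ is not divisible by $N$, then $\theta=2+\mu(r+1)$.*

*(iv) If $T_r=NH$ and there is no such $m_k$, then $\theta=N+1+\mu(r+1)$.*

*(b) If $T>NH$, the same $\lambda$ and $\theta$ hold on every sufficiently large ball of the affine space $\sum_ia_{ki}=1$ $(1\le k\le M)$.*

**Main Theorem 2.** *Let $p=1$, and assume that $H\ge M(M+1)(M+2)$ or $N\ge M(M+2)$. Then $\lambda=\Lambda/2$. If $T>NH$, this also holds under the constraint in (b).*

For $H=2$, the number $\Lambda/2$ agrees with [1, Main Theorem 1(a)] for all $M$ and $N$. The formula for $\theta$ does need a restriction: it fails for $H=2$ and $N<M-1$, where $\theta=1$ by [1].

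**Example 1.** Consider the network $y=\sum_ia_i\tanh\langle b_i,x\rangle$ with standard Gaussian noise and true function zero. Take a smooth compactly supported prior that is positive at the origin.

Suppose that one input is active at a time: $x$ lies on a uniformly chosen coordinate axis, with a compactly supported density on that axis. By the one-input reduction of [2, 4], applied on each axis, the Kullback function is comparable to (1) with $p=2$. So Main Theorem 1 gives its $\lambda$ and $\theta$ when $H>4M$ or $N\ge3M$.

If $x$ has a compactly supported density on $\mathbb R^N$, mixed monomials appear as well. In the same range, $\Lambda/2$ is then a lower bound for the learning coefficient.

**Example 2.** Let $p=2$ and $(M,N,H)=(3,9,27)$. Then $(m_k)=(29,27,25)$ and $(n_l)=(27,27,25,2)$, so $\lambda=563/14$ and $\theta=2$. Counting $MN$ items at each price would give the larger value $81/2$.

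For $p=2$, $M=1$, $N\ge3$ and $H=N^2$, case (iv) gives $\lambda=N^2/2$ and $\theta=N+2$.

## 4 Proof of Main Theorem 1

If $N\ge3M$ and $H\le2M+1$, then all $m_k\le N$. Hence $T=MH<NH$, and we are in case (i). The region $\|A\|\lesssim\varepsilon$ always gives $Z_H\gtrsim\varepsilon^{MH}$. By Lemma 1, the case $H=2M+1$ therefore implies the cases $H\le2M$. So we assume $H>2M$.

### 4.1 A convex function

Put $\bar y_{kl}=\min\{1,(m_k/N-l)_+\}$, so that $n_l=N\sum_k\bar y_{kl}$. If $T<NH$, let $y=\bar y$. Otherwise let

$$y_{kl}=\bar y_{kl}\ \ (l<r),\qquad y_{kr}=\frac{NH-T_{r-1}}{n_rd_r}\,\bar y_{kr},\qquad y_{kl}=0\ \ (l>r).$$

Here $r\ge1$, since $n_0\le MN<NH$. In both cases

$$N\sum_{k,l}y_{kl}=\Lambda,\qquad N\sum_ly_{kl}\le m_k,\qquad\sum_{k,l}y_{kl}d_l\le H.\tag{5}$$

The last inequality is strict exactly when $T<NH$. Call the index $k$ *slack* if the middle inequality is strict.

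Put $e_0=2$ and $e_l=l+1$ for $l\ge1$. The hypotheses imply

$$\sum_{k,l}y_{kl}e_l<H.\tag{6}$$

Indeed, $p\ge2$ gives $e_0=\frac35d_0+\frac75$, $e_1\le\frac35d_1+\frac15$, and $e_l\le\frac35d_l$ for $l\ge2$. So the sum is at most $(3H+8M)/5$, which is less than $H$ if $H>4M$. If $H\le4M$ and $N\ge3M$, then $m_k<2N$. Only $l=0,1$ contribute, and the sum is at most $2MH/N<H$.

For $\gamma\in[0,\infty)^M$ and $s,x\in[0,\infty)^N$, put $t_{kjl}=1-\gamma_k-d_ls_j-e_lx_j$ and

$$\Phi(\gamma,s,x)=\sum_km_k\gamma_k+H\sum_j(s_j+x_j)+\sum_{k,j,l}(t_{kjl})_+.$$

Then

$$\begin{aligned}\Phi-\Lambda={}&\sum_k\gamma_k\Big(m_k-N\sum_ly_{kl}\Big)+\sum_js_j\Big(H-\sum_{k,l}y_{kl}d_l\Big)\\&+\sum_jx_j\Big(H-\sum_{k,l}y_{kl}e_l\Big)+\sum_{k,j,l}\big((t_{kjl})_+-y_{kl}t_{kjl}\big).\end{aligned}$$

Every term is nonnegative. Let $P=\{(\gamma,s):\Phi(\gamma,s,0)=\Lambda\}$. It is the part of the orthant cut out by these conditions:

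- $t_{kjl}\ge0$ if $y_{kl}>0$, and $t_{kjl}\le0$ if $y_{kl}<1$;
- $\gamma_k=0$ if $k$ is slack;
- $s=0$ if $T<NH$.

In case (i), $P$ is the single point with $s=0$ and all $\gamma_k=1$. In the other cases, an index $k$ that is not slack imposes, for all $j$,

$$\gamma_k=1-d_{\lfloor m_k/N\rfloor}s_j\quad\text{if }N\nmid m_k,\qquad1-d_qs_j\le\gamma_k\le1-d_{q-1}s_j\quad\text{if }m_k=qN.$$

In case (ii), the slack indices are those with $m_k>rN$. They include $k=1$, and they impose $s_j=1/d_r$. Hence $\dim P=\mu(r)$.

In cases (iii) and (iv), the slack indices are those with $m_k>(r+1)N$. If there are any, they impose $1/d_{r+1}\le s_j\le1/d_r$. When the $s_j$ have a common value strictly inside this interval, all remaining inequalities can be satisfied strictly. The equalities force $s_1=\dots=s_N$ in case (iii), and impose nothing on $s$ in case (iv). Hence $\dim P$ is $1+\mu(r+1)$ or $N+\mu(r+1)$, respectively.

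So $P$ is a nonempty bounded polytope. By (2), part (a) amounts to

$$Z_H\asymp\varepsilon^\Lambda\mathcal L^{\dim P}.\tag{7}$$

We record two properties of $P$. First, $\gamma_1\le\dots\le\gamma_M$ on $P$, because otherwise a permutation of $\gamma$ would lower $\Phi$. Second,

$$1-\gamma_1-d_1s_j\ge0\quad\text{on }P.\tag{8}$$

This is clear in case (i). In the other cases $r\ge1$ gives $y_{11}>0$.

### 4.2 The lower bound

Let $\nu_k$ be the number of $l$ with $y_{kl}=1$. Since $e_l\ge2$, (6) gives $\sum_k(\nu_k+1)\le H/2+M\le H$. The next lemma does not use (6) and holds for every $p$.

**Lemma 2.** *If $\sum_k(\nu_k+1)\le H$, then $Z_H\gtrsim\varepsilon^\Lambda\mathcal L^{\dim P}$. If also $T>NH$, this bound holds within a region $|\sum_ia_i|\ge c$.*

*Proof.* Choose $u^\circ\in(1/2,1)^H$ with distinct coordinates, and disjoint blocks of $\nu_k+1$ indices. Let $z_k^\circ\in\mathbb R^H$ be a unit vector supported on the $k$-th block and orthogonal to the coordinatewise powers $(u^\circ)^{d_l}$, $l<\nu_k$.

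Generalized Vandermonde matrices with distinct positive nodes are nonsingular. Hence the entries of $z_k^\circ$ on its block are nonzero, and so is their sum. For the same reason,

$$u\mapsto(\langle z_k^\circ,u^{d_l}\rangle)_{k,\ l<\nu_k}$$

is a submersion at $u^\circ$. By the implicit function theorem, for orthonormal frames $z$ near $z^\circ$ and $0<\delta_{kl}\lesssim1$,

$$\big|\{u\in(1/2,1)^H:|\langle z_k,u^{d_l}\rangle|\le\delta_{kl}\text{ for all }k,\ l<\nu_k\}\big|\gtrsim\prod\delta_{kl}.\tag{9}$$

Given $(\gamma,s)\in P$, round $\varepsilon^{\gamma_k}$ and $\varepsilon^{s_j}$ down to dyadic numbers $h_k$ and $\sigma_j$. Consider the matrices $A$ with right singular frame near $z^\circ$ and singular values $\alpha_k\in4^{-k}h_k\,(1/2,1)$. The Jacobian of the singular value decomposition is $\prod_k\alpha_k^{H-M}\prod_{k<k'}(\alpha_k^2-\alpha_{k'}^2)$. So these matrices have measure $\asymp\prod_kh_k^{m_k}$.

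Take the $j$-th column of $B$ to be $\sigma_ju$, with $u$ as in (9) and $\delta_{kl}=\varepsilon/(h_k\sigma_j^{d_l})$. By the description of $P$, this ratio is $\lesssim1$ for $l<\nu_k$ and $\gtrsim1$ for $l\ge\nu_k$. Therefore $K\lesssim\varepsilon^2$ on a set of measure $\gtrsim\varepsilon^{\Phi(\gamma,s,0)}=\varepsilon^\Lambda$.

There are $\gtrsim\mathcal L^{\dim P}$ different pairs $(h,\sigma)$, and they give disjoint sets.

If $T>NH$, then $k=1$ is slack. So $h_1=1$ and $|\sum_ia_i|\ge\alpha_1|\sum_iz_{1i}|\ge c$. ∎

### 4.3 The upper bound at one scale

For $0<\sigma\le1$ and dyadic $R\ge1$, say that $\eta$ has *type $(\sigma,R)$* if $u\mapsto\eta(\sigma u)$ is $R^{-1}$-flat at some $u\in R^{-1}\mathbb Z$ with $1/2\le|u|\le1$. A polynomial supplied with $\omega$ and $v$ by Theorem A has type $(\sigma,\sigma/\omega)$, where $\sigma$ is the least dyadic number with $\sigma\ge\max(|v|,\omega)$.

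For vectors $\sigma=(\sigma_j)$ and $R=(R_j)$, let $S_{\sigma,R}$ be the set of $a$ with $|a|\le1$ such that every $\eta_{j,a}$ has type $(\sigma_j,R_j)$. Put

$$V_{\sigma,R}=|S_{\sigma,R}|\prod_j(\sigma_j/R_j),\qquad|R|=\max_jR_j.$$

Lemma 1 and Theorem A give

$$Z_H\lesssim E\Big(\sum_{\sigma,R\ \text{dyadic}}V_{\sigma,R}\Big)^H.\tag{10}$$

Write $h_k=\varepsilon^{\gamma_k}$, $\sigma_j=\varepsilon^{s_j}$ and $R_j=\varepsilon^{-x_j}$. For a sufficiently small $c_0>0$, put

$$I(\sigma)=\varepsilon^\Lambda\sum_{h\in(0,1]^M\ \text{dyadic}}\varepsilon^{c_0\operatorname{dist}((\gamma,s),P)}.$$

Counting lattice points near $\mathcal LP$ shows that

$$\sum_\sigma I(\sigma)\lesssim\varepsilon^\Lambda\mathcal L^{\dim P},\tag{11}$$

where each $\sigma_j\le1$ runs over the powers of $\sqrt2$.

**Lemma 3.** $EV_{\sigma,R}^H\lesssim|R|^{-c}I(\sigma)$.

*Proof.* First let $\eta=\sum_l\eta_lv^{d_l}$ have independent Gaussian coefficients, with arbitrary means and standard deviation $h/\varepsilon$. For scalar $\sigma$ and $R$ we claim that

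$$\Pr(\eta\text{ has type }(\sigma,R))\lesssim\prod_l\min\Big\{1,\frac{R^{e_l}\varepsilon}{h\sigma^{d_l}}\Big\}.\tag{12}$$

Fix $u$ and $1\le n\le L+1$. The matrix $(\partial^mu^{d_l})_{1\le m\le n,\ 0\le l<n}$ has determinant of absolute value $\asymp1$, since it is a Wronskian of distinct monomials and $|u|\asymp1$. So the first $n$ flatness conditions have probability $\lesssim\prod_{l<n}R^{l+1}\varepsilon/(h\sigma^{d_l})$.

There are $O(R)$ choices of $u$, and this factor is absorbed by $e_0=2$. The ratios in (12) increase with $l$, so the best $n$, possibly $n=0$, gives (12).

Now apply (4) to $S_{\sigma,R}$. By symmetry we may assume that $a_k$ is farthest from $\operatorname{span}(a_1,\dots,a_{k-1})$ among $a_k,\dots,a_M$. Let that distance be $\asymp h_k$, with $h_k$ dyadic.

Given its predecessors, $a_k$ lies in a set of measure $\lesssim h_1\cdots h_{k-1}h_k^{M-k+1}$. Hence the integral of $|\det|^{H-M}$ over these tuples is $\lesssim\prod_kh_k^{m_k}$.

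Conditionally on $\eta_{j,a_1},\dots,\eta_{j,a_{k-1}}$, the polynomial $\eta_{j,a_k}$ satisfies (12) with $h\asymp h_k$. Different $j$ are independent. Therefore

$$EV_{\sigma,R}^H\lesssim\sum_h\varepsilon^{\Phi(\gamma,s,x)}.\tag{13}$$

By (6), $\Phi$ attains its minimum $\Lambda$ exactly on $P\times\{0\}$. Theorem C finishes the proof. ∎

### 4.4 Interaction of different scales

To get the exact power of $\mathcal L$, we show that distant scales seldom contribute together. Put

$$g_{jl}=\sigma_j^{d_l}f_{jl}/\varepsilon,\qquad G_\sigma=\mathrm{Id}+\sum_{j,l}g_{jl}g_{jl}^{\mathsf T},\qquad U_\sigma=(\det G_\sigma)^{-1/2}\prod_j\sigma_j.$$

The ellipsoid $a^{\mathsf T}G_\sigma a\le1$ lies in $S_{\sigma,(1,\dots,1)}$. Conversely, $a^{\mathsf T}G_\sigma a\lesssim|R|^{2d_L}$ on $S_{\sigma,R}$. Thus

$$V_{\sigma,R}\lesssim|R|^CU_\sigma.\tag{14}$$

**Lemma 4.** *If $\beta\in\mathbb R^N$ and $\sigma_j^\pm=2^{\pm\beta_j}\sigma_j$, then $E(U_{\sigma^+}U_{\sigma^-})^{H/2}\lesssim2^{-c|\beta|}I(\sigma)$.*

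*Proof.* Choose $j$ with $|\beta_j|$ maximal. Write $G=G_\sigma$, $g=g_{j0}$, $g'=g_{j1}$, and $G_0=G-gg^{\mathsf T}-g'g'^{\mathsf T}$. Let $\mathcal F$ consist of the standard basis vectors and all the $g_{j'l}$ other than $g,g'$. We condition on $\mathcal F$.

For a subfamily $J\subset\mathcal F$ of size $M-1$, define $\xi_J$ by $\langle\xi_J,v\rangle=\det(J,v)$. The Cauchy–Binet formula gives $\sum_J\xi_J\xi_J^{\mathsf T}=(\det G_0)G_0^{-1}$. Choose $J$ such that $\xi=\xi_J$ satisfies $|\xi|^2\gtrsim\det G_0\,\|G_0^{-1}\|$.

Again by Cauchy–Binet, $\det G$ is the sum of the squared $M\times M$ minors of $\mathcal F\cup\{g,g'\}$. Passing to $\sigma^+$ and to $\sigma^-$ multiplies each minor by reciprocal factors. The Cauchy–Schwarz inequality gives

$$\det G_{\sigma^+}\det G_{\sigma^-}\ge(\det G)^2.$$

Keeping only the minors $\det(J,g)$ and $\det(J,g')$ gives

$$\det G_{\sigma^+}\det G_{\sigma^-}\ge2^{2p|\beta_j|}\langle\xi,g\rangle^2\langle\xi,g'\rangle^2.$$

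Hence, for $0<\tau<1/2$,

$$(U_{\sigma^+}U_{\sigma^-})^{H/2}\le2^{-\tau|\beta_j|}\,U_\sigma^H\Big(\frac{\det G}{|\langle\xi,g\rangle\langle\xi,g'\rangle|}\Big)^\tau.\tag{15}$$

Let $\hat g=G_0^{-1/2}g$. Denote its principal standard deviations by $\kappa_1,\dots,\kappa_M$, and their maximum by $\kappa$. The linear form $\ell(\hat g)=\langle\xi,g\rangle/\sqrt{\det G_0}$ has norm at most $1$ and standard deviation $\gtrsim\kappa$. So some principal coordinate has standard deviation $\gtrsim\kappa$ and a coefficient of absolute value $\gtrsim1$ in $\ell$.

Integrate that coordinate first. On every unit cube $Q$ of the principal coordinate grid we obtain

$$E[1_Q(\hat g)|\ell(\hat g)|^{-\tau}]\lesssim\min(1,\kappa)^{-\tau}\prod_i\min(1,\kappa_i^{-1})\asymp\min(1,\kappa)^{-\tau}\Pr(|\hat g|\le1).$$

Since $H/2-\tau>M$, summing over the cubes gives

$$E\big[(1+|\hat g|)^{-H/2+\tau}|\ell(\hat g)|^{-\tau}\big]\lesssim\min(1,\kappa)^{-\tau}\Pr(|\hat g|\le1).$$

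The same holds for $\hat g'=G_0^{-1/2}g'$. For both vectors, $\kappa\ge\|G^{-1}\|^{1/2}\sigma_j^{d_1}/\varepsilon$.

We always have $\det G\gtrsim\det G_0\,(1+|\hat g|)(1+|\hat g'|)$, and $\det G\asymp\det G_0$ when $|\hat g|,|\hat g'|\le1$. Using the independence of $g$ and $g'$, and then removing the conditioning, we bound the expectation of (15) by a constant times

$$2^{-\tau|\beta_j|}\,E\Big[U_\sigma^H\min\{1,\|G^{-1}\|^{1/2}\sigma_j^{d_1}/\varepsilon\}^{-2\tau}\Big].$$

Repeat the proof of (13) for the ellipsoid $a^{\mathsf T}Ga\le1$. There $h_1\lesssim\|G^{-1}\|^{1/2}$, so the last expectation is

$$\lesssim\sum_h\varepsilon^{\Phi(\gamma,s,0)-2\tau(\gamma_1+d_1s_j-1)_+}.$$

By (8), the subtracted term is at most $C\tau\operatorname{dist}((\gamma,s),P)$. For small $\tau$, Theorem C bounds the sum by $I(\sigma)$. ∎

### 4.5 End of the proof

Expand (10) into terms $E\prod_{i=1}^HV_{\sigma^i,R^i}$. In one such term, let $R_*=\max_i|R^i|$, and let $D$ be the diameter of the set of vectors $\log_2\sigma^i$. Let $\bar\sigma$ be the coordinatewise geometric mean of a pair attaining $D$. Put $I_*=I(\bar\sigma)+\sum_iI(\sigma^i)$.

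Hölder's inequality and Lemma 3 bound the term by $CR_*^{-c}I_*$. If we instead use (14) and Lemma 4 for the chosen pair, we get $CR_*^C2^{-cD}I_*$. A weighted geometric mean of the two bounds is $CR_*^{-c'}2^{-c'D}I_*$, with $c'>0$.

The sum over the dyadic $R^i$ converges. The number of tuples of diameter at most $D$ with one prescribed $\sigma^i$, or with prescribed $\bar\sigma$, is polynomial in $D$. So (11) gives $Z_H\lesssim\varepsilon^\Lambda\mathcal L^{\dim P}$. Together with Lemma 2 this proves (7), and hence (a).

For (b), let $c\le|a|\le C$. There is a bounded matrix, with bounded inverse, that sends $(1,\dots,1)^{\mathsf T}$ to $a$. Left multiplication of $A$ by this matrix maps the affine space in (b) onto the slice $\sum_ia_i=a$. It changes $K$, volumes and radii of balls by bounded factors.

Integrating over $a$ shows that the constrained volume is $\lesssim Z_H$. On a sufficiently large ball, the same integration and the second assertion of Lemma 2 show that it is $\gtrsim\varepsilon^\Lambda\mathcal L^{\dim P}$. ∎

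## 5 Proof of Main Theorem 2

For $p=1$, inequality (6) can fail. We replace it by translation invariance and one more sample point.

**Reduction and lower bound.** Put $H_1=(M+1)N+M-1$. If $N\ge M(M+2)$ and $H\le H_1$, then $m_k\le(M+2)N$. Hence $T\le(M+2)MH\le NH$ and $\Lambda=MH$. As in Section 4, Lemma 1 reduces these cases to $H=H_1$.

In all remaining cases, $H\ge H_1$ and $H\ge M(M+1)(M+2)$. Thus $m_M\ge(M+1)N$ and $T_M\le NH$. Define $y$ and $P$ as in Section 4.1. Then

$$y_{kl}=1\qquad(1\le k\le M,\ 0\le l\le M).\tag{16}$$

In particular $\nu_k\ge2$, so (5) gives $\sum_k(\nu_k+1)\le\sum_{k,l}y_{kl}d_l\le H$. Lemma 2 gives $Z_H\gtrsim\varepsilon^\Lambda$.

It remains to show $Z_H\lesssim\varepsilon^{\Lambda-C\tau}$ for every small $\tau>0$, where the $C$ in the exponent is independent of $\tau$. The constrained case then follows as in Section 4.5.

**Translation.** We may take $|a_i|\le1/H$ and $|b_{ij}|\le1/2$. Add a unit with $a_0=-\sum_ia_i$ and $b_0=0$, and translate all $H+1$ vectors $b_i$ by a common element of $[-1/2,1/2]^N$. Since the weights sum to zero, all power sums stay $O(\varepsilon)$.

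Set $w=0$ outside the unit ball. Formula (3) for $H+1$ units and Young's convolution inequality give

$$Z_H\lesssim E\int w\Big(-\sum_{i=1}^Ha_i\Big)\prod_{i=1}^Hw(a_i)\,dA\le E\Big(\int w^{1+1/H}\Big)^H.$$

By Theorem A, choose measurably a dyadic $\omega_j(a)\le1$ and a point $v_j(a)\in\omega_j(a)\mathbb Z\cap[-1,1]$ at which $\eta_{j,a}$ is $\omega_j(a)$-flat, in such a way that $w(a)\lesssim\prod_j\omega_j(a)$. Let $S_\omega=\{a:|a|\le1,\ \omega(a)=\omega\}$.

The sets with some $\omega_j<\varepsilon^M$, or with $|S_\omega|<\varepsilon^M$, contribute $O(\varepsilon^M)$ to $\int w^{1+1/H}$. This is harmless because $\Lambda\le MH$. There are $O(\mathcal L^N)$ other values of $\omega$. For each of them it suffices to prove

$$\prod_j\omega_j^{H+1}\;E\big[|S_\omega|^H;\ |S_\omega|\ge\varepsilon^M\big]\lesssim\varepsilon^{\Lambda-C\tau}.\tag{17}$$

**A subset that does not concentrate.** We use a maximal convex set, a device familiar from [12]. For a symmetric convex body $\Omega$ in the unit ball and intervals $J_j$ of dyadic lengths $\rho_j\in[\omega_j,2]$, put

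$$S'=\{a\in S_\omega\cap\Omega:\ v_j(a)\in J_j\text{ for all }j\}.$$

Choose them so that $|S'|/(|\Omega|\prod_j\rho_j)^\tau$ is at least half its supremum. Comparison with the unit ball and $J_j=[-1,1]$, together with $|\Omega|\ge|S'|$, gives $|S'|\gtrsim\varepsilon^{C\tau}|S_\omega|$.

By this choice, a symmetric convex subset of $\Omega$ of volume $\delta|\Omega|$ contains a fraction $O(\delta^\tau)$ of $S'$. The same holds for the part where $v_j$ lies in a subinterval of length $\delta\rho_j\ge\omega_j$. Apply the first fact to thin slabs, in linear coordinates where $\Omega$ is comparable to a ball (John's theorem).

It follows that, with probability at least $1/2$, independent uniform points $a_0,\dots,a_M$ of $S'$ have these two properties:

1. Any $M$ of them have determinant of absolute value $\asymp|\Omega|$.
2. For each $j$, either $R_j:=\rho_j/\omega_j\lesssim1$, or the points $v_j(a_k)$ are at mutual distances $\asymp\rho_j$.

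Since $|S'|\le|\Omega|$, we can bound $|S'|^H$ by a constant times the integral of $|\det(a_1,\dots,a_M)|^{H-M-1}$ over such tuples. By Cramer's rule, $a_0=\sum_kc_ka_k$ with $|c_k|\asymp1$. Changing variables from $a_0$ to $(c_k)$ supplies one more factor $|\det|$.

Order $a_1,\dots,a_M$ and define $h$ as in Lemma 3. The tuples with a given $h$ again have total weight $\lesssim\prod_kh_k^{m_k}$. Since $|\det|\gtrsim|S'|\gtrsim\varepsilon^C$, only $O(\mathcal L^{M+N})$ pairs $(h,\rho)$ occur.

**The probability estimate.** Fix $\rho$, a tuple $a_0,\dots,a_M$, and $j$. There are $O(\omega_j^{-1}R_j^M)$ choices for the grid points $v^k=v_j(a_k)$. Fix one, and expose $\eta_{j,a_1},\dots,\eta_{j,a_M}$ in turn.

The conditional density of the Taylor coefficients of positive order of $\eta_{j,a_k}$ at $v^k$ is at most a constant times that of independent Gaussians with standard deviation $Ch_k/\varepsilon$. So the flatness condition of order $d_l=l+1$ contributes a factor $\min\{1,\varepsilon/(h_k\omega_j^{d_l})\}$.

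Suppose that the points are separated as in property 2. For $k=M$, we treat the Taylor coefficient of order $M+1$ differently. It enters $\eta_{j,a_0}'(v^0)$ with the factor $c_M(M+1)(v^0-v^M)^M$, whose absolute value is $\asymp\rho_j^M$. Integrate this coefficient first, using $|\eta_{j,a_0}'(v^0)|\lesssim\omega_j^{-1}$. Its contribution becomes

$$O\Big(R_j^{-M}\frac{\varepsilon}{h_M\omega_j^{M+1}}\Big).$$

If $R_j\lesssim1$, the original factor already satisfies this bound.

Thus the factor $R_j^M$ cancels. We have $y_{MM}=1$ by (16), and $\min(1,t)\le t^y$ for $0\le y\le1$. So each pair $(h,\rho)$ contributes to the left side of (17) at most a constant times

$$\varepsilon^{-C\tau}\prod_kh_k^{m_k}\prod_j\omega_j^H\prod_{k,j,l}\Big(\frac{\varepsilon}{h_k\omega_j^{d_l}}\Big)^{y_{kl}}\le\varepsilon^{\Lambda-C\tau},$$

by (5). Powers of $\mathcal L$ are absorbed into $\varepsilon^{-\tau}$. This proves (17). ∎

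## 6 Conclusion

For the zero true function and each number $M$ of outputs, we have found the maximum pole of the zeta function of [1] for all but finitely many $(N,H)$. For $p\ge2$ we have also found its order. The pole is given by the minimum of a convex piecewise linear function, and the order is one more than the dimension of the set where that minimum is attained.

Four cases are not settled here: the excluded pairs $(N,H)$, the order for $p=1$, the constrained problem when $T\le NH$, and nonzero true functions as in Main Theorem 2 of [1].
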